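# Online Assortment Optimization with Projected Features: Minimax Trade-offs between Dimension and Refitting

Claude

*Autonomous unpublished manuscript*

We study contextual multinomial logit assortment optimization over $T$ users when the decision-maker sees only an $m$-dimensional linear projection of the $d$ features. The raw data can be consulted, and the projection refitted, only $M$ times. The features are an arbitrary sequence, fixed in advance, in the unit $\ell_1$ ball. The coefficient vector is $s$-sparse and lies in the unit Euclidean ball.

For fixed $s$, a fixed number of products, $d\gtrsim mM$, and at least logarithmic $m$ and $M$, we determine the minimax regret up to logarithmic factors. It is $\sqrt T+T/M$ for feature selection alone and $\sqrt T+T/m$ for a projection that is never refitted. It is $\sqrt T+T/(mM)$ when refits follow a schedule. When the projected data may trigger the refits, it falls to $\sqrt T+T^{3/4}/\sqrt{mM}$. No stationarity, eigenvalue, margin or minimum-signal condition is needed. The algorithms attaining these rates take time exponential in $s$. Without sparsity, and with $d\ge\sqrt T$, the minimax regret is $T^{3/4}+T/(m\sqrt M)$, and a scheduled polynomial-time policy attains it.

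*Key words:* online assortment optimization, high-dimensional data, random projection, feature selection, limited adaptivity, minimax regret.

## 1. Introduction

An online marketplace may record billions of features and still have only a fraction of a second to choose an assortment. A common solution uses two time scales. An occasional offline job reads the raw data and builds a low-dimensional representation, and a fast online learner works inside that representation until the next job. The designer must decide how large the representation should be, how often to rebuild it, and when.

Wang, Wei and Yao (henceforth WWY) proposed such a design for the multinomial logit (MNL) model. Their algorithm runs the Lasso at geometrically spaced times, keeps the selected features, and randomly projects the rest. They argue that the two tools repair each other: selection alone can miss a feature, projection alone distorts every feature, and together they give sublinear regret with logarithmic dependence on $d$.

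Their analysis does not settle this thesis. It has no lower bounds, and it assumes i.i.d. exploration samples. Its compatibility constant $\kappa$ also hides a dependence on $d$. Their assumption $\|x\|_1\le x_{\max}$ bounds the trace of the likelihood Hessian by $x_{\max}^2$. Testing their Assumption A.2 on coordinate vectors then gives $\kappa\le sx_{\max}^2/d$.

We keep sparsity and norm bounds, normalized to one, and drop the distributional assumptions. Features may follow any sequence fixed in advance, so a feature can be absent for months and then become important. We ask what the best two-time-scale policy can achieve with $m$ online dimensions and $M$ refits. For $\ell_1$-bounded features, the answer is as follows.

| Design | Minimax regret |
|---|---|
| Projection, never refitted | $\sqrt T+T/m$ |
| Feature selection only | $\sqrt T+T/M$ |
| Any projection, scheduled refits | $\sqrt T+T/(mM)$ |
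| Any projection, triggered refits | $\sqrt T+T^{3/4}/\sqrt{mM}$ |

These rates hold up to logarithmic factors, for fixed sparsity and a fixed number of products. They require $d\gtrsim m(M+1)$ and $m\gtrsim s\log T$, and the last requires $M\gtrsim s\log(dT)$. For $\ell_p$-bounded features with $1\le p\le2$, replace $m$ by $m^{1/p}$ in the table.

Three conclusions follow within this model.

First, selection and projection are complementary, provided that the projection decides when to refit. With polylogarithmic budgets, the first three designs all have regret $T/\mathrm{polylog}$. The third includes the algorithm of WWY. The fourth has regret $T^{3/4}$, and our algorithm attains it by using the random projection only as an alarm.

Second, dimension and refits are substitutes: in the last two rows only the product $mM$ matters. Regret of order $\sqrt T$ is attainable exactly when $mM\gtrsim\sqrt T$, up to logarithmic factors.

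Third, the benefit of alarms appears at about $s$ refits. If $M+1\le s/2$, every policy has regret at least $T/(m\sqrt{M+1})$, up to logarithmic factors.

Our results for sparse models concern information rather than running time, since a refit enumerates sparse candidates. In the version with logarithmic $m$, the work between refits is light. The lower bounds use features whose distribution changes over time, so they do not apply to the i.i.d. setting of WWY.

## 2. Related Literature

WWY is the closest work. Yu et al. (2017) use a fixed random projection in linear bandits and pay for its distortion in every round. Matrix-sketching methods (Kuzborskij et al. 2019, Yang et al. 2026) compress the covariance matrix but process every raw feature vector online. Zhang and Luo (2024) reduce contextual MNL bandits to regression. For i.i.d. users they obtain $\sqrt T$ regret with logarithmically many refits. For adversarial users their algorithms update on the raw context in every round.

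Batched and rarely switching bandits limit $M$ but have no projection budget. Abbasi-Yadkori et al. (2011) use $O(d\log T)$ switches, triggered by the full design matrix. Han et al. (2020) obtain $\tilde O(\sqrt{dT}+dT/M)$ for adversarial linear contexts. Ren and Zhou (2024) show that about $\log\log T$ batches suffice for sparse linear bandits with diverse i.i.d. contexts. Shamir (2014) and Steinhardt and Duchi (2015) study sparse learning under memory and communication limits. We know of no earlier minimax result for the joint budget $(m,M)$.

We borrow several tools:

- Exponential weights over sparse models (Gerchinovitz 2013), with an argument in the style of Zhang (2006) and a sampled version of halving (Littlestone 1988).
- Inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020), and the reduction of logit choices to binary labels (Begg and Gray 1984).
- CountSketch (Charikar et al. 2004), and the use of sketches to detect change (Krishnamurthy et al. 2003).
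- Dual recovery from a random projection (Zhang et al. 2013).

Our lower bounds combine a hidden coordinate, as in Shamir (2014), with a change-point argument like that of Garivier and Moulines (2011).

## 3. Problem Statement and Preliminaries

At each time $t\le T$ a user arrives with $N$ candidate products. Product $i$ has features $x_{t,i}\in\mathbb R^d$, reward $r_{t,i}\in[0,1]$, and utility $u_{t,i}=x_{t,i}^\top\beta$. The decision-maker offers a nonempty assortment $A_t$ of at most $K<N$ products. The user picks $i\in A_t\cup\{0\}$ with probability proportional to $e^{u_{t,i}}$, where $0$ denotes no purchase and $u_{t,0}=0$. Define

$$R_t(A,u)=\frac{\sum_{i\in A}r_{t,i}e^{u_i}}{1+\sum_{i\in A}e^{u_i}},\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|A|\le K}R_t(A,u_t)-R_t(A_t,u_t)\Big].$$

**Assumption A.1.** We have $\|\beta\|_0\le s\le d$, $\|\beta\|_2\le1$, and $\|x_{t,i}\|_p\le1$ for some $p\in[1,2]$. The features and rewards are fixed before the interaction and may depend on $\beta$.

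In particular, every utility lies in $[-1,1]$.

**Definition.** An *$(m,M)$-policy* holds a matrix $P\in\mathbb R^{m\times d}$. At time $t$ it observes the rewards and the vectors $Px_{t,i}$, offers an assortment, and observes the choice. After any round it may *refit*: it reads all past raw features and replaces $P$. It may refit at most $M$ times. Memory, computation and randomization are unrestricted.

The policy is *scheduled* if each refit time is fixed at the previous refit, with the first fixed at the start. It is a *selection policy* if the rows of $P$ are always coordinate vectors.

We assume that $T,s,p$ are known and that $M+1\le T/32$. Write

$$\sigma=m^{-1/p},\qquad s'=\min\{s,M+1\},\qquad \phi(u)=\frac1{1+e^{-u}},\qquad \Lambda=C_0\log(NT).$$

The letters $c,C,C_0,C_1$ denote absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\log(dNT)$. "With high probability" means with probability at least $1-(NT)^{-3}$. Our upper bounds involve $\mathrm{poly}(NT\Lambda)$ failure events, each of probability $O(e^{-\Lambda})$, so a large $C_0$ suffices.

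## 4. The Alarm-RP-MNL Algorithm

The algorithm works in epochs separated by refits. In §4.1 we construct predicted utilities $\hat u_{t,i}\in[-1,1]$, using a rule that stays fixed during an epoch. In §4.2 we construct alarms that end an epoch early. In §4.3 we turn predictions into assortments, and §4.4 gives the regret bound.

The rule of §4.3 produces at most one *example* per round. An example consists of a product with features $x$, an integer *level* $l\ge0$, and a label $y$. Given the past and the product, $y$ is Bernoulli with mean $\phi(u)$, where $u=x^\top\beta$. For each example put

$$\delta=u-\hat u,\qquad \mu=\phi(u)-\phi(\hat u),\qquad \xi=y-\phi(u).$$

Since $1/6\le\phi'\le1/4$ on $[-1,1]$,

$$\mu\delta\ge\delta^2/6,\qquad |\mu|\le|\delta|/4.\tag{1}$$

Within an epoch, let $n_l$ count the level-$l$ examples, let $D_l$ be the sum of their $\delta^2$, and let $D=\sum_lD_l$. An epoch is *flawed* if it ends with $D>1$.

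### 4.1. Exponential Weights and Feature Selection

Let $\Gamma$ contain the $s$-sparse vectors of Euclidean norm at most one with entries in $(dT)^{-1}\mathbb Z$. Rounding $\beta$ toward zero gives $\gamma^*\in\Gamma$ with $\|\gamma^*-\beta\|_2\le1/T$. Put

$$H=\log|\Gamma|+\Lambda=O(s\log(dNT)).$$

At the start of an epoch, form the distribution

$$\pi(\gamma)\propto\exp\Big(-\tfrac12\sum_{\text{earlier examples}}\big(y-\phi(x^\top\gamma)\big)^2\Big),\qquad\gamma\in\Gamma.\tag{2}$$

Draw $2\lceil4\Lambda\rceil+1$ independent vectors from $\pi$ and make them rows of $P$. Predict $\hat u$ as the median of their inner products with $x$. These predictions use only $O(s\Lambda)$ features.

We use the median because a small fraction of bad candidates can spoil a mean. Removing that fraction would cost a refit and make little progress. We measure the progress of an epoch by

$$L(\gamma)=\frac1{72}\sum_{\text{epoch's examples}}\big(x^\top(\gamma-\beta)\big)^2,\qquad I=-\log\mathbb E_\pi e^{-L(\gamma)}.$$

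**Lemma 1.** *With high probability, $\sum_{\rm epochs}I\le2H$ and every epoch satisfies $\min\{D,1\}\le CI$. In particular, at most $C_1H$ epochs are flawed.*

### 4.2. Random Projection and Alarms

We give two alarms. Both use Gaussian matrices that are drawn afresh in each epoch and appended to $P$. The entries of each matrix are independent and centered, with variance one over its number of rows.

**Norm alarm.** Take one Gaussian matrix $G$ with $\lceil C\Lambda\rceil$ rows. Raise the alarm when, for some level $l$,

$$\Big\|\sum_{\text{level }l}\big(y-\phi(\hat u)\big)\,(Gx,\hat u)\Big\|_2>6\sqrt{n_l\Lambda}.\tag{3}$$

Here and below, sums run over the examples of the current epoch. For this alarm, set $\tau=1$.

The second alarm benefits from a larger dimension. It first removes the large coordinates of each feature vector.

**Lemma 2.** *For an integer $k\ge1$, let $\tau=k^{-1/p}$. There is a random matrix with $O(k\log(dNT))$ rows from whose output one can compute, in polynomial time, an estimate $\hat x$ of $x$. With high probability, for all $NT$ feature vectors, the residual $v=x-\hat x$ satisfies*

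$$\|\hat x\|_2\le1,\qquad\|v\|_2\le1,\qquad\|v\|_2^2\le2k\tau^2.$$

*For $k=1$ no rows are needed, and $\hat x=0$.*

**Mixture alarm.** Append this matrix to $P$, together with $\lceil648\Lambda\rceil$ Gaussian matrices $G_h$ of $k$ rows each. Choose the largest $k$ that fits within $m$ rows. If $m\ge C\Lambda$, then $k\ge1$ and $\tau=\tilde O(\sigma)$.

The policy can compute $G_hv=G_hx-G_h\hat x$. It can therefore compute

$$z_h(\gamma)=\hat x^\top\gamma+(G_hv)^\top G_h\gamma-\hat u=\delta+x^\top(\gamma-\beta)+\zeta_h(\gamma),\tag{4}$$

where $\zeta_h(\gamma)=v^\top(G_h^\top G_h-\mathrm{Id})\gamma$. Raise the alarm when

$$\mathbb E_\pi\exp\Big(\sum_{\text{level }l}\big[\lambda(y-\phi(\hat u))z_h(\gamma)-\lambda^2z_h(\gamma)^2\big]\Big)>e^{2\Lambda}\tag{5}$$

for some $l$, some $h$, and some $\lambda=2^{-j}$ with integer $7\le j\le7+\log_2T$.

**Lemma 3.** *For either alarm, the following hold in all epochs with high probability.*

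1. *No alarm is raised while $D\le1$.*
2. *At the end of the epoch, every level satisfies $D_l\le C(J+\tau\sqrt{n_lJ})$, where $J=I+\Lambda$.*

Predicting from the sketch would cost about $n_l\tau^2$ in squared error. Testing with it costs roughly the square root of that amount.

### 4.3. Assortment Selection

Fix $\varepsilon\in[1/T,1]$. Let $\hat A$ maximize $R_t(A,\hat u_t)$, and let $A^i$ maximize it among assortments containing product $i$. These are static MNL problems, solvable by linear programming (Davis et al. 2013). Put

$$g_i=R_t(\hat A,\hat u_t)-R_t(A^i,\hat u_t).$$

The level $l_i$ is the least integer $l\ge0$ with $g_i\le2^l\varepsilon$. There are $O(\log T)$ levels.

**Probing rule.** Draw $i$ uniformly. With probability $2^{-l_i}$, probe $i$ by offering $A^i$; otherwise offer $\hat A$. If $i$ is probed and the user picks $i$ or $0$, record an example for $i$. Its label is $y=1$ if the user picked $i$, and $y=0$ otherwise.

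Define the *cost* of a round as $\psi=2^l(|\delta|-2^{l-1}\varepsilon)_+$ if it yields an example, and as zero otherwise.

**Lemma 4.** *Labels have the stated Bernoulli law. Given the past, a round yields a level-$l$ example with probability at most $2^{-l}$, and its expected regret is at most $3\varepsilon+4NK\,\mathbb E\psi$. Moreover, $\psi\le\delta^2/(2\varepsilon)$.*

### 4.4. Alarm-RP-MNL Algorithm

**Algorithm: Alarm-RP-MNL.** Set $B=\lceil2T/M\rceil$ and

$$\varepsilon=\min\Big\{1,\ \max\big\{(NKH/T)^{1/2},\ (NKH/T)^{3/4}\sqrt{\tau B}\big\}\Big\}.$$

Repeat until time $T$:

1. Compute (2), draw the predictor and the alarm, and form $P$.
2. Apply the probing rule until the alarm is raised or $B$ rounds have passed.
3. Refit. If no refits remain, offer arbitrary assortments from then on.

**Theorem 1.** *Under Assumption A.1, let $m\ge C\log(NT)$ and $M\ge Cs\log(dNT)$. With the mixture alarm, Alarm-RP-MNL is an $(m,M)$-policy with*

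$$\mathrm{Regret}(T)=\tilde O\Big(\sqrt{NKsT}+(NKs)^{3/4}\,T^{3/4}\sqrt{\sigma/M}\Big).$$

*With the norm alarm, it uses $O(\log(NT))$ rows and satisfies the same bound with $\sigma$ replaced by $1$.*

With the norm alarm, each user requires $O(N\Lambda)$ sparse inner products, two static assortment problems, and the projection of one feature vector. The refits and the mixture alarm enumerate $\Gamma$, which has size $(dT)^{O(s)}$.

## 5. Lower Bounds and Benchmarks

### 5.1. Limits of Every Projected Policy

**Theorem 2.** *Let $d\ge256m(M+1)$. For every $(m,M)$-policy, the worst-case regret under Assumption A.1 is $\tilde\Omega(K^{-3}V)$ for each of the following values of $V$.*

1. *$V=\min\{\sqrt{sT},T^{3/4}\}$.*
2. *$V=T^{3/4}\sqrt{s'\sigma/(M+1)}$, if $s'\le\sqrt T$.*
3. *$V=\sigma T/\sqrt{M+1}$, if $s\ge2(M+1)$.*
4. *$V=\sqrt{s'}\,\sigma T/(M+1)$, if the policy is scheduled.*
5. *$V=\sqrt{s'}\,T/(M+1)$, if it is a selection policy.*

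For $s\le\sqrt T$, statements 1 and 2 match Theorem 1 in $T$, $m$ and $M$. The remaining gap is $s^{1/4}$, times logarithms and a polynomial in $N$.

The rate comes from the following conflict. A new feature moves the utility of a slightly inferior product by about $\Delta$, while other features mask it at scale $\sigma$. Testing whether it matters takes about $\sigma^2/\Delta^4$ offers, each costing $\Delta$ if it does not. Testing about $M$ irrelevant features therefore costs $M\sigma^2/\Delta^3$. Missing one relevant feature costs $\Delta T/M$. These costs balance at $T^{3/4}\sqrt{\sigma/M}$.

### 5.2. Scheduled Refits, Selection Alone, and Dense Coefficients

**Theorem 3.** *Under Assumption A.1, let $m\ge C\log(NT)$ and $M\ge0$.*

1. *Some scheduled policy has regret $\tilde O\big(\sqrt{NKsT}+NKs'\sigma T/(M+1)\big)$.*
2. *If $m\ge Cs\log(NT)$, some scheduled selection policy has regret $\tilde O\big(\sqrt{NKsT}+s'T/(M+1)\big)$.*
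3. *For every $s\le d$, some scheduled polynomial-time policy has regret $\tilde O\big(\sqrt{NK}\,T^{3/4}+N\sqrt K\,\sigma T/\sqrt{M+1}\big)$.*

Together, Theorems 1–3 give the table in §1. Its first row is the scheduled case with $M=0$.

For fixed $N$, statement 3 matches Theorem 2 whenever $s\ge\max\{\sqrt T,2(M+1)\}$. In that range, triggered refits give no polynomial advantage over scheduled ones.

## 6. Conclusion

For norm-bounded feature sequences fixed in advance, we have determined how minimax regret depends on the horizon, the projection dimension and the number of refits, up to logarithmic factors and for fixed $s$ and $N$. With logarithmic budgets, a random projection reduces nearly linear regret to $T^{3/4}$ by signalling when the selected features have stopped being adequate.

The exact dependence on $s$, $N$ and $K$ remains open. So do the best rates for polynomial-time refits in sparse models, and the rates for features that react to past offers.

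## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Begg CB, Gray R (1984) Calculation of polychotomous logistic regression parameters using individualized regressions. *Biometrika* 71.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

Charikar M, Chen K, Farach-Colton M (2004) Finding frequent items in data streams. *Theoretical Computer Science* 312.

Davis J, Gallego G, Topaloglu H (2013) Assortment planning under the multinomial logit model with totally unimodular constraint structures. Working paper.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Garivier A, Moulines E (2011) On upper-confidence bound policies for switching bandit problems. *ALT*.

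Gerchinovitz S (2013) Sparsity regret bounds for individual sequences in online linear regression. *JMLR* 14.

Han Y, Zhou Z, Zhou Z, Blanchet J, Glynn PW, Ye Y (2020) Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.

Janson S (1997) *Gaussian Hilbert Spaces* (Cambridge University Press).

Krishnamurthy B, Sen S, Zhang Y, Chen Y (2003) Sketch-based change detection: Methods, evaluation, and applications. *IMC*.

Kuzborskij I, Cella L, Cesa-Bianchi N (2019) Efficient linear bandits through matrix sketching. *AISTATS*.

Liaw C, Mehrabian A, Plan Y, Vershynin R (2017) A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.

Littlestone N (1988) Learning quickly when irrelevant attributes abound. *Machine Learning* 2.

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

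Ren Z, Zhou Z (2024) Dynamic batch learning in high-dimensional sparse linear contextual bandits. *Management Science*; arXiv:2008.11918.

Shamir O (2014) Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*.

Steinhardt J, Duchi J (2015) Minimax rates for memory-bounded sparse linear regression. *COLT*.

Wang X, Wei MM, Yao T. Online assortment optimization with high-dimensional data. Working paper.

Yang H, Xie H, Lian D (2026) Efficient linear bandits via cluster-aware sketching. arXiv:2609.27594.

Yu X, Lyu MR, King I (2017) CBRAP: Contextual bandits with random projection. *AAAI*.

Zhang L, Mahdavi M, Jin R, Yang T, Zhu S (2013) Recovering the optimal solution by dual random projection. *COLT*.

Zhang M, Luo H (2024) Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.

Zhang T (2006) From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics* 34.

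---

# Electronic Companion

The standard facts F1–F4 used below are stated in EC.8.

## EC.1. Proof of Lemma 1

For an example, put $a=\phi(x^\top\gamma)-\phi(u)$. The excess squared loss of $\gamma$ over $\beta$ is $a^2-2a\xi$. Hoeffding's lemma gives

$$\mathbb Ee^{-a^2+2a\xi}\le e^{-a^2/2},\qquad\text{and}\qquad a^2/2\ge(x^\top(\gamma-\beta))^2/72.$$

Let $X(\gamma)$ be the excess loss accumulated in the epoch. Then $\mathbb E_\pi e^{-X+L}$ is a supermartingale starting at one. Epochs end at stopping times, so the product $Y$ of its final values over all epochs has mean at most one.

By Cauchy–Schwarz,

$$\mathbb E_\pi e^{-X/2}\le\big(\mathbb E_\pi e^{-X+L}\big)^{1/2}e^{-I/2}.$$

Multiply over epochs. By (2), the left side telescopes to $|\Gamma|^{-1}\sum_\gamma e^{-X_{\rm total}(\gamma)/2}$. Since $X_{\rm total}(\gamma^*)\le1/2$,

$$\sum I\le2\log|\Gamma|+\tfrac12+\log Y.$$

By Markov's inequality, this is at most $2H$ except with probability $e^{-\Lambda}$.

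Next fix an epoch and a feature vector $x$. The candidates $\gamma'$ with $\pi\{\gamma:x^\top\gamma\ge x^\top\gamma'\}<1/4$ have mass less than $1/4$. The median comes from this set only if at least half of the draws do. By Hoeffding's inequality, this has probability at most $e^{-\Lambda}$. The lower tail is symmetric. Hence, with high probability, all epochs and products satisfy

$$\pi\{\gamma:|x^\top(\gamma-\beta)|\ge|\delta|\}\ge1/4.\tag{EC.1}$$

Suppose $D>0$, and let $\mathcal G=\{\gamma:72L(\gamma)<D/8\}$. If $\pi(\mathcal G)\ge7/8$, then (EC.1) gives

$$\delta^2\le8\,\mathbb E_\pi\big[\mathbf 1_{\mathcal G}(x^\top(\gamma-\beta))^2\big]$$

for every example. Summing gives the contradiction $D<D$. Thus $\pi(\mathcal G^c)>1/8$, and

$$I\ge1-\mathbb E_\pi e^{-L}\ge\tfrac18\big(1-e^{-D/576}\big)\ge c\min\{D,1\}.\qquad\square$$

## EC.2. Proof of Lemma 2

The case $k=1$ is immediate. Otherwise, let $x_{-k}$ be $x$ with its $k$ largest coordinates in absolute value removed. Every remaining coordinate has magnitude at most $\tau$, so $\|x_{-k}\|_2^2\le\tau^{2-p}=k\tau^2$.

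By F1, with high probability we obtain $x'$ with $\|x'-x\|_\infty\le\tau$ for every feature vector. Put $\hat x_j=\operatorname{sign}(x'_j)(|x'_j|-\tau)_+$. Then $\hat x_j$ lies between $0$ and $x_j$, and $|v_j|\le\min\{|x_j|,2\tau\}$. This gives the first two bounds, and

$$\|v\|_2^2\le(2\tau)^{2-p}\|x\|_p^p\le2k\tau^2.\qquad\square$$

## EC.3. Proof of Lemma 3

Condition on the history before an epoch. Let the epoch run to its maximal length with alarms ignored; the real epoch is an initial part of this run. In the extended run, the examples and predictions are independent of the epoch's Gaussian matrices.

It suffices to prove statement 2 at times when the alarm condition fails. Indeed, the last example adds at most $4$ to $D_l$, and $n_l$ and $I$ are nondecreasing. All sums below are over the examples of one level.

**Norm alarm.** Put $\bar x=(x,\hat u)$, so that $\|\bar x\|_2\le\sqrt2$. Apply F2 to the first $n$ examples of the level, for each $n$. With high probability, at all times,

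$$\Big\|\sum\xi\bar x\Big\|_2\le2\sqrt{n_l\Lambda}.$$

By independence and the chi-square tail bound, with high probability the left side of (3) is always within a factor two of $\|\sum(\mu+\xi)\bar x\|_2$.

If $D\le1$, then (1) gives $\|\sum\mu\bar x\|_2\le\sqrt{n_l}$, so (3) fails.

Conversely, if (3) fails, then $\|\sum\mu\bar x\|_2\le14\sqrt{n_l\Lambda}$. Taking the inner product with $(\beta,-1)$ gives $D_l/6\le14\sqrt{2n_l\Lambda}$.

**Mixture alarm.** Work on the event of Lemma 2. Given the matrices, the processes

$$S^\pm=\mathbb E_\pi\exp\Big(\sum\big[\pm\lambda\xi z_h-\lambda^2z_h^2/8\big]\Big)$$

are nonnegative supermartingales starting at one. By Ville's inequality, with high probability all of them stay below $e^\Lambda$.

Since $\lambda\mu z_h\le(\lambda^2z_h^2+\mu^2)/2$, the left side of (5) is at most $S^+e^{D/32}$. This proves statement 1.

For statement 2, fix a time and a level, and let $\rho\propto\pi e^{-L}$. Then

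$$\mathrm{KL}(\rho\|\pi)+\mathbb E_\rho L=I.$$

Condition on the examples, which determine $\rho$. Each $\zeta_h(\gamma)$ is a centered quadratic polynomial in Gaussians, with variance at most $2\|v\|_2^2/k\le4\tau^2$. The variable $\mathbb E_\rho\sum\mu\zeta_h$ is also a centered quadratic polynomial. By F3 and Markov's inequality, each $h$ satisfies

$$\mathbb E_\rho\sum\mu\zeta_h\ge0,\qquad\mathbb E_\rho\sum\zeta_h^2\le2592\,n_l\tau^2\tag{EC.2}$$

with probability at least $1/324-1/648=1/648$. The matrices are independent, so some $h$ satisfies (EC.2) except with probability $e^{-\Lambda}$. Take a union bound over times and levels, and use such an $h$.

Suppose (5) fails for every $\lambda$ in the grid. Apply the inequality $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^f$ to the exponents in (5) and in $S^-$. Adding the results cancels $\xi$ and gives

$$\lambda\,\mathbb E_\rho\sum\mu z_h\le\tfrac98\lambda^2\,\mathbb E_\rho\sum z_h^2+3J.\tag{EC.3}$$

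By (1), (4), (EC.2) and Cauchy–Schwarz,

$$\mathbb E_\rho\sum\mu z_h\ge\frac{D_l}6-\frac14\sqrt{72ID_l}\ge\frac{D_l}{12}-14I,$$

$$\mathbb E_\rho\sum z_h^2\le3\big(D_l+72I+2592\,n_l\tau^2\big).$$

Substitute these into (EC.3). Because $\lambda\le2^{-7}$, the term in $D_l$ on the right can be absorbed, leaving

$$D_l\le C\big(J/\lambda+\lambda n_l\tau^2\big).$$

For $n_l\ge1$, the grid contains a value within a factor two of $\min\{2^{-7},\sqrt{J/(n_l\tau^2)}\}$. That value gives statement 2. The case $n_l=0$ is trivial. $\square$

## EC.4. Proof of Lemma 4

Given that the choice lies in $\{i,0\}$, it equals $i$ with probability $\phi(u_i)$. All utilities lie in $[-1,1]$, so the choice lies in $\{i,0\}$ with probability at least

$$\frac{1+e^{-1}}{1+e^{-1}+(K-1)e}\ge\frac1{2K}.$$

Thus product $i$ yields an example with probability between $2^{-l_i}/(2NK)$ and $2^{-l_i}/N$. This proves the first two claims.

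Write $R$ and $\hat R$ for true and predicted revenue. Put $g(A)=\hat R(\hat A)-\hat R(A)$ and $W=\max_i(|\delta_i|-g_i)_+$. The derivative of $R$ in $u_i$ is the choice probability of $i$ times $r_i-R$, so the gradient has $\ell_1$ norm at most one. Since $g_i\le g(A)$ for $i\in A$,

$$|R(A)-\hat R(A)|\le\max_{i\in A}|\delta_i|\le W+g(A).$$

The optimal revenue is therefore at most $\hat R(\hat A)+W$, and the regret of offering $A$ is at most $2W+2g(A)$.

The probing rule has $\mathbb Eg(A_t)\le\varepsilon$. Also $g_i\ge2^{l_i-1}\varepsilon-\varepsilon/2$, so

$$W\le\frac\varepsilon2+\sum_i\big(|\delta_i|-2^{l_i-1}\varepsilon\big)_+\le\frac\varepsilon2+2NK\,\mathbb E\psi.$$

This gives the regret bound. The last claim follows from $(a-b)_+\le a^2/(4b)$ for $b>0$. $\square$

## EC.5. Proof of Theorem 1

First ignore the cap on refits. By Lemma 4 and an exponential moment bound, with high probability every epoch and level satisfies

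$$n_l\le2^{1-l}B+\Lambda.\tag{EC.4}$$

Work on this event and those of Lemmas 1–3. Since $\psi\le2T$ always, the complementary event contributes $O(1)$ to the regret bound.

At most $M/2$ epochs reach length $B$. Only flawed epochs raise alarms, and there are at most $C_1H\le M/2$ of them. Hence the cap does not bind.

An epoch with $D\le1$ has total cost at most $D/(2\varepsilon)\le CI/\varepsilon$. Together, these epochs cost $O(H/\varepsilon)$.

In a flawed epoch, the total cost $\Psi_l$ of level $l$ satisfies

$$\Psi_l\le\min\big\{D_l/\varepsilon,\ 2^l\sqrt{n_lD_l}\big\}.$$

If $\tau^2n_l\le2J$, Lemma 3 gives $\Psi_l\le CJ/\varepsilon$.

Otherwise $n_l>2\Lambda$, so (EC.4) gives $2^l\le4B/n_l$, and Lemma 3 gives $D_l^2\le C\tau^2n_lJ$. Bounding the minimum by a weighted geometric mean,

$$\Psi_l\le\Big(\frac{D_l}\varepsilon\Big)^{1/3}\Big(4B\sqrt{D_l/n_l}\Big)^{2/3}\le C(\tau B)^{2/3}(J/\varepsilon)^{1/3}.\tag{EC.5}$$

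Over the flawed epochs, Lemma 1 gives $\sum J^{1/3}\le\sum J\le CH\Lambda$. Summing over levels and applying Lemma 4,

$$\mathrm{Regret}(T)=\tilde O\Big(\varepsilon T+\frac{NKH}\varepsilon+\frac{NKH(\tau B)^{2/3}}{\varepsilon^{1/3}}\Big).$$

If $\varepsilon<1$, its definition makes each term at most $\varepsilon T$. If $\varepsilon=1$, the regret is trivially at most $\varepsilon T$. The theorem follows from $B\le3T/M$ and $H=\tilde O(s)$, with $\tau=\tilde O(\sigma)$ for the mixture alarm and $\tau=1$ for the norm alarm. $\square$

## EC.6. Proof of Theorem 2

We draw instances at random, independently of the policy, and bound the average regret.

### A risky product

Fix $\Delta\in(0,1]$. Product 1 has reward $(K+e^{-\Delta})/(K+1)$ and utility $u$. All other products have reward one and zero features.

Adding a product of reward one increases revenue. So the best assortment containing product 1 beats the best assortment without it by

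$$\frac{e^{u-\Delta}-1}{(K+1)(K+e^u)}.$$

This expression increases in $u$. Hence offering product 1 costs at least $c\Delta/K^2$ when $u\le0$, and omitting it costs at least $c\Delta/K^2$ when $u\ge2\Delta$.

### Statement 1

Let $Q=\min\{s,\lfloor\sqrt T\rfloor\}$ and $\Delta=\frac14\sqrt{Q/T}$. Use $Q$ segments of $\lfloor T/Q\rfloor$ rounds. In segment $q$, the feature vector of product 1 is the $q$th coordinate vector. Draw $\beta_1,\dots,\beta_Q$ independently and uniformly from $\{0,2\Delta\}$, and set the other coefficients to zero. Then $\|\beta\|_2\le1$.

Each choice in segment $q$ contributes at most $\Delta^2/2$ to the divergence between the two values of $\beta_q$, for a total of at most $1/32$. By Pinsker's inequality, in every round the policy makes the wrong decision about product 1 with probability at least $7/16$. Its regret is at least $c\sqrt{QT}/K^2$.

### The construction for statements 2 and 4

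Take $Q=32(M+1)$ segments of length $B=\lfloor T/Q\rfloor$. Give each segment its own block of $8m$ coordinates, and choose a special coordinate $j_q$ uniformly from block $q$. Put

$$\ell=8\log(dNT),\qquad a=(8m)^{-1/p}\ell^{-1/2},\qquad\theta=1/\sqrt{s'},\qquad\omega=a\theta,$$

and let $0<\Delta\le\omega$.

In each round of segment $q$, product 1 has fresh independent centered Gaussian features on block $q$, and zeros elsewhere. The special coordinate equals $(\Delta/\theta)z$ with $z\sim N(0,1)$. The others have standard deviation $a$.

Each segment tosses an independent coin with success probability $\alpha=s'/(2Q)$. It is *active* if the coin succeeds and fewer than $s'$ earlier segments are active. Set $\beta_{j_q}=\theta$ for active segments, and set all other coefficients to zero. Thus $u=\Delta z$ in an active segment, and $u=0$ otherwise.

Assumption A.1 holds unless some standardized Gaussian exceeds $\sqrt\ell$ in absolute value. This has probability at most $2dT(dNT)^{-4}$. Its contribution to the average regret is $O(K^{-2})$, which statement 1 absorbs. We may therefore analyze the untruncated Gaussians, extending the policy arbitrarily to such inputs.

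*The projection reveals little.* Restrict the matrix held at the start of segment $q$ to block $q$. Let $\Pi$ be the orthogonal projector onto its row space. Call $j=j_q$ *hidden* if $\Pi_{jj}\le1/2$. Since $\operatorname{tr}\Pi\le m$ and $j_q$ is independent of the past, this has conditional probability at least $3/4$.

If $j$ is hidden, every $w$ in the row space satisfies $w_j^2\le\Pi_{jj}\|w\|_2^2$, and hence $w_j^2\le\sum_{i\ne j}w_i^2$. The squared correlation of $w^\top x$ with $z$ is therefore at most $\Delta^2/(\Delta^2+\omega^2)$. Until the next refit, $\bar z=\mathbb E[z\mid Px]$ is thus a centered Gaussian with

$$\operatorname{Var}\bar z\le\min\{1/2,\ \Delta^2/\omega^2\}.\tag{EC.6}$$

With probability at least $1/2$ we have $|\bar z|\le1$. In that case both $\{z\le0\}$ and $\{z\ge2\}$ have conditional probability at least $c$. So, in an active segment with a hidden coordinate, every round before the next refit costs at least $c\Delta/K^2$ in expectation.

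*Many segments are unlikely to contain a refit.* Condition on $j_q$ and on everything before segment $q$. Call the segment *eligible* if $j_q$ is hidden and fewer than $s'$ earlier segments are active. By Markov's inequality, it is eligible with probability at least $3/8$.

For an eligible segment, let $\mathbb P_0$ and $\mathbb P_1$ be the conditional laws when it is inactive and active. Let $F$ be the event that no refit occurs between its rounds. Call it *exposed* if $\mathbb P_0(F)\ge1/2$.

An eligible segment that is not exposed contains a refit with conditional probability at least $1/4$. So the expected number of such segments is at most $4M\le Q/8$. The expected number of exposed segments is therefore at least $Q/4$.

Let $n_0$ be the expected number of offers of product 1 in the segment under $\mathbb P_0$. The conditional regret of an exposed segment is at least

$$cK^{-2}\Delta\big(\alpha B\,\mathbb P_1(F)+n_0\big).\tag{EC.7}$$

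### Statement 4

For a scheduled policy, $F$ is determined before the segment begins. Hence $\mathbb P_1(F)=\mathbb P_0(F)$. Taking $\Delta=\omega$ in (EC.7) gives total regret at least $cK^{-2}\sqrt{s'}\,aB$, as claimed.

### Statement 2

Stop observing the segment at its first refit, or as soon as $|\bar z|>\sqrt\ell\,\Delta/\omega$. By (EC.6), the second kind of stop has probability at most $1/8$.

Before the stop, the projected features have the same law under both hypotheses. The other products and the no-purchase option all have utility zero. So only the probability that product 1 is chosen can differ.

Suppose the offer $A$ contains product 1, and put $f(u)=e^u/(|A|+e^u)$. The two probabilities are $q_0=f(0)$ and $q_1=\mathbb E[f(\Delta z)\mid Px]$. Taylor's theorem and $\omega\le\ell^{-1/2}$ give

$$|q_1-q_0|\le C\big(\Delta|\bar z|+\Delta^2(1+\bar z^2)\big)\le C\sqrt\ell\,\Delta^2/\omega.$$

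Also $\Delta|\bar z|\le1$ and $\Delta\le1$, so $q_1(1-q_1)\ge c/K$. The Bernoulli divergence is at most $(q_1-q_0)^2/(q_1(1-q_1))$. By the chain rule, the stopped observations satisfy

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le CK\ell\,n_0\Delta^4/\omega^2.$$

If this divergence is at most $1/32$, Pinsker's inequality gives $\mathbb P_1(F)\ge\frac12-\frac18-\frac18=\frac14$. Otherwise $n_0\ge c\omega^2/(K\ell\Delta^4)$. By (EC.7), the total regret is at least

$$\frac c{K^3\ell}\min\Big\{s'B\Delta,\ \frac{Q\omega^2}{\Delta^3}\Big\}.$$

Choose $\Delta=\min\{\omega,(Q\omega^2/(s'B))^{1/4}\}$. The minimum then equals $\min\{X,\sqrt{XY}\}$, where $X=s'B\omega$ and $Y=\sqrt{s'BQ}$. Up to logarithmic factors, $\sqrt{XY}$ is the claimed bound. If $X\ge Y$ we are done. If $X<Y$, then $\sqrt{XY}\le\sqrt{s'T}$, and statement 1 applies because $s'\le\sqrt T$.

### Statement 3

Use the same construction with $Q=2(M+1)$, every segment active, $\theta=Q^{-1/2}$, and $\Delta=\omega=a\theta$. The expected number of segments with a hidden coordinate and no internal refit is at least $3Q/4-M\ge Q/4$. The regret is therefore at least $cK^{-2}aT/\sqrt Q$.

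### Statement 5

Use the segments and coefficients of statement 4, but make all rewards one. Draw independent uniform signs $\eta_{t,0},\dots,\eta_{t,N}$. In segment $q$, the only nonzero feature of product $i$ is coordinate $j_q$, with value $(\eta_{t,i}-\eta_{t,0})/2$.

Now call $j_q$ hidden if it is not selected at the start of the segment. This has probability at least $7/8$, so the count of exposed segments still applies.

In an active segment, the choice probabilities on $A\cup\{0\}$ are proportional to $e^{\theta\eta_{t,i}/2}$. Averaged over the unseen signs they are uniform, exactly as in an inactive segment. Hence $\mathbb P_1(F)=\mathbb P_0(F)$.

Complete any offer to size $K$, which only increases its revenue. With probability $1/4$, a given offered product has sign $-1$ and a given omitted product has sign $+1$. Swapping them gains at least $c\theta/K^2$. The total regret is at least

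$$cK^{-2}Q\alpha B\theta\ge cK^{-2}\sqrt{s'}\,T/(M+1).\qquad\square$$

## EC.7. Proof of Theorem 3

All three policies refit every $B=\lceil T/(M+1)\rceil$ rounds. For statements 1 and 2, put

$$\varepsilon=\min\{1,\sqrt{NKH/T}\},\qquad Z=\min\{C_1H,M+1\}=\tilde O(s').$$

As in EC.5, failure events contribute $O(1)$, and a bound is trivial when its probing parameter is capped at one.

### Statement 1

Begin each period with an epoch that uses the mixture alarm. If the alarm is raised, end the epoch and spend the rest of the period in a *fallback* mode. Fallback examples are excluded from (2). Lemmas 1 and 3 still apply, so at most $Z$ epochs are flawed.

In (EC.5), use $(\tau B)^{2/3}(J/\varepsilon)^{1/3}\le\tau B+J/\varepsilon$. The argument of EC.5 then bounds the regret within epochs by

$$\tilde O\big(\sqrt{NKHT}+NKZ\tau B\big).$$

There are at most $\bar T=\min\{T,ZB\}$ fallback rounds. In them, candidate $\gamma\in\Gamma$ predicts the label by

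$$\phi\Big(\operatorname{clip}_{[-1,1]}\big(\hat x^\top\gamma+(G_1v)^\top G_1\gamma\big)\Big).$$

Run one exponentially weighted average of these predictions, with rate $1/2$, over all fallback examples. Its squared loss exceeds that of every candidate by at most $2\log|\Gamma|$ (Cesa-Bianchi and Lugosi 2006, §3.3). Let $\hat u$ be $\phi^{-1}$ of this average.

By F3, with high probability $|\zeta_1(\gamma^*)|\le C\Lambda\tau$ for all products and periods. Comparing with $\gamma^*$ and taking expectations gives

$$\mathbb E\sum_{\rm fallback}\delta^2=\tilde O(H+\tau^2\bar T).$$

In fallback rounds, probe with parameter $\min\{1,\sqrt{NK(H/\bar T+\tau^2)}\}$. Lemma 4 bounds their regret by $\tilde O(\sqrt{NKH\bar T}+\sqrt{NK}\,\tau\bar T)$. Adding the two bounds proves the statement.

### Statement 2

Use no alarm, and let $P$ list the $O(s\Lambda)$ coordinates used by the draws of §4.1.

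Apply Lemma 4 to the rounds that begin with $D\le1$. In each epoch, their squared errors sum to at most $5\min\{D,1\}\le CI$, where $D$ is the final value. By Lemma 1, these rounds have regret $O(\varepsilon T+NKH/\varepsilon)$. All other rounds lie in flawed epochs, so there are at most $ZB$ of them.

### Statement 3

Draw the matrix of Lemma 2 and one Gaussian matrix $G$ with $k$ rows, with $k$ as in §4.2. Keep both throughout. One further row of $P$ holds an estimate $w$, initially zero. Put $z=(\hat x,Gv)$.

For each period, apply F4 to its at most $NB$ residuals, whose squared norms sum to at most $2NBk\tau^2$. With high probability, for all real coefficients $c_i$ indexed by the period's products,

$$\Big\|\sum c_ix_i\Big\|_2\le\sqrt2\,\Big\|\sum c_iz_i\Big\|_2+\sqrt b\,\|c\|_2,\qquad b=C\Lambda NB\tau^2.\tag{EC.8}$$

With high probability, every product also has $\|z\|_2^2\le C\Lambda$. These events depend only on the matrices. Condition on matrices for which they hold.

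Let $\eta=\min\{T^{-1/2},1/b\}$. Start each period with $U=0$ and predict

$$\tilde u=x^\top w+\eta z^\top U,\qquad\hat u=\operatorname{clip}_{[-1,1]}(\tilde u).$$

After an example, put $a=y-\phi(\tilde u)$ and add $az$ to $U$. At the refit, compute $W=\sum ax$ from the period's raw features, and replace $w$ by $w^+=w+\eta W/8$. All of this takes polynomial time.

Write $a=\tilde\mu+\xi$, where $\tilde\mu=\phi(u)-\phi(\tilde u)$. Over one period,

$$\sum a(u-\tilde u)=W^\top(\beta-w)-\frac\eta2\|U\|_2^2+\frac\eta2\sum a^2\|z\|_2^2.$$

Applying (EC.8) with coefficients $\tilde\mu$ gives

$$\|W\|_2^2\le8\|U\|_2^2+4b\sum\tilde\mu^2+4\Big\|\sum\xi x\Big\|_2^2+8\Big\|\sum\xi z\Big\|_2^2.$$

The last two sums are martingales, so their squared norms have expectation $O(\Lambda B)$. The update satisfies

$$W^\top(\beta-w)-\frac\eta{16}\|W\|_2^2=\frac4\eta\big(\|\beta-w\|_2^2-\|\beta-w^+\|_2^2\big).$$

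Combine these three displays, sum over periods, and take expectations. Since $\tilde\mu(u-\tilde u)\ge4\tilde\mu^2$,

$$4\,\mathbb E\sum\tilde\mu^2\le\frac4\eta+\frac{\eta b}4\,\mathbb E\sum\tilde\mu^2+C\eta\Lambda T.$$

We have $\eta b\le1$ and $|\delta|\le6|\tilde\mu|$, so $\mathbb E\sum\delta^2=\tilde O(b+\sqrt T)$. Probe with parameter $\min\{1,\sqrt{NK(b+\sqrt T)/T}\}$. Lemma 4 gives regret $\tilde O\big(\sqrt{NKT(b+\sqrt T)}\big)$, which is the stated bound. $\square$

## EC.8. Technical Facts

**F1 (CountSketch; Charikar et al. 2004).** There is a random matrix with $O(k\log(d/\alpha))$ rows and a polynomial-time decoder with the following property. For each fixed $x$, with probability at least $1-\alpha$ the decoder returns $x'$ with $\|x'-x\|_\infty\le\|x_{-k}\|_2/\sqrt k$.

**F2 (Pinelis 1994).** A Euclidean martingale starting at zero, with $n$ increments of norm at most $a$, has final norm at least $r$ with probability at most $2e^{-r^2/(2na^2)}$.

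**F3 (Gaussian quadratics; Janson 1997, Chapters 5–6).** A centered polynomial $Z$ of degree at most two in Gaussian variables satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. It also satisfies $|Z|\le C\Lambda\sqrt{\mathbb EZ^2}$ except with probability $e^{-\Lambda}$.

Consequently $\mathbb P(Z\ge0)\ge1/324$. Indeed, unless $Z=0$ almost surely, Hölder's inequality gives

$$\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\le\mathbb E|Z|=2\,\mathbb EZ_+\le2\sqrt{\mathbb EZ^2\;\mathbb P(Z\ge0)}.$$

**F4 (Matrix deviation; Liaw et al. 2017).** Let $G$ have $k$ rows of independent $N(0,1/k)$ entries, and fix vectors $v_1,\dots,v_n$. With probability at least $1-2e^{-\Lambda}$, every $c\in\mathbb R^n$ satisfies

$$\Big|\,\big\|G\textstyle\sum c_iv_i\big\|_2-\big\|\sum c_iv_i\big\|_2\Big|\le C\|c\|_2\sqrt{\Lambda\sum_i\|v_i\|_2^2/k}.$$

This is their tail bound for the ellipsoid $\{\sum c_iv_i:\|c\|_2\le1\}$, whose Gaussian width and radius are both at most $(\sum_i\|v_i\|_2^2)^{1/2}$.
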